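# Sharp Compressed Sensing on the Image of Bilinear and Multilinear Maps

Claude

*Autonomous unpublished manuscript*

*Abstract*—The outputs of a dispersive channel with unknown state form the image of a bilinear map. Walk and Jung proved that Gaussian matrices are restricted isometries on such an image, provided the map has a restricted norm multiplicativity property. We remove this hypothesis and determine the exact worst-case number of measurements for complex maps with any fixed number of inputs. The restricted singular values of every such map lie asymptotically between two explicit functions of the dimensions, and the tensor product attains both. For two inputs of equal size, total real dimension $n$ and small distortion $\delta$, the threshold is approximately $1.61\,n/\delta^2$. For real maps the threshold is determined up to a factor of two. The conjecture of Walk and Jung on sparse circular convolutions follows.

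## I. INTRODUCTION

A receiver that knows neither the signal $\mathbf s$ nor the channel state $\mathbf h$ observes

$$\mathbf r=T(\mathbf s,\mathbf h)+\mathbf n, \tag{1}$$

where $T$ is bilinear and $\mathbf n$ is noise. A cascade of unknown channels leads in the same way to a $k$-linear map. To sample the output at a low rate, one needs a matrix $\Phi$ with few rows $M$ which has the *restricted isometry property* (RIP)

$$(1-\delta)\|z\|\le\|\Phi z\|\le(1+\delta)\|z\|\quad\text{for all } z \text{ in the image of } T. \tag{2}$$

Walk and Jung [1] proved (2) for Gaussian $\Phi$ and inputs from convex cones of dimensions $S$ and $F$. They assume the *restricted norm multiplicativity property* (RNMP), which bounds $\|T(x,y)\|/(\|x\|\|y\|)$ between constants $\alpha>0$ and $\beta$ on a set of representatives. Their bound on $M$ has order $\delta^{-2}(S+F)$ times a logarithm depending on $\alpha,\beta,\delta$. They conjectured that sparse circular convolutions need no such assumption. Zhang and Kileel [2], [3] later treated arbitrary polynomial maps. For degree $k$ and $n$ variables, [3] gives $M=\mathcal O(\delta^{-2}n\log(nk))$. These arguments pass through nets or norming sets, and they do not locate a threshold.

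Sharp constants have been studied for one map, the tensor product. There the upper RIP constant is the ground state energy of a multipartite spherical spin glass. Subag [4] computed this energy assuming convergence of the free energy, Dartois and McKenna [5] proved upper bounds by the Kac–Rice formula, and matching bounds for balanced models appear in [6], [7]. All of this relies on rotational symmetry, which the image of a general map does not have.

We show that the constants of the tensor product are nevertheless valid for *every* complex multilinear map, however singular or ill-conditioned. Section II states and proves this result, including its sharpness. Section III applies it to sparse convolutions, and Section IV records what remains open.

## II. MAIN RESULT

Let $T\colon\mathbb C^{S_1}\times\dots\times\mathbb C^{S_k}\to\mathbb C^N$ be a nonzero $k$-linear map, and let $Z$ be the set of unit vectors in its image. As in [1], $\Phi$ is a real matrix with $M$ rows and independent $\mathcal N(0,1/M)$ entries. It acts on $\mathbb C^N=\mathbb R^{2N}$.

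*Definition 1 (Restricted singular values):* With $G=\sqrt M\,\Phi$, put

$$\sigma_+=\sup_{z\in Z}\|Gz\|,\qquad \sigma_-=\inf_{z\in Z}\|Gz\|.$$

### A. Notation

The real dimensions are $n_0=M$ and $n_i=2S_i$, and $n=n_1+\dots+n_k$. For $s,b>0$ and $r\ge0$ let

$$\ell(s)=\log(1+1/s),\qquad \varphi_b(r)=\frac12\inf_{s>0}\Big(bs+\frac rb\,\ell(s)\Big). \tag{3}$$

Define two functions of $(n_0,\dots,n_k)$ by

$$a_+=\inf_{b>0}\Big[\frac b2+\sum_{i=0}^k\varphi_b(n_i)\Big]
=\inf_{s_0,\dots,s_k>0}\Big[\Big(1+\sum_{i=0}^k s_i\Big)\sum_{i=0}^k n_i\ell(s_i)\Big]^{1/2}, \tag{4}$$

$$a_-=\sup_{b>0}\Big[\varphi_b(n_0)-\sum_{i=1}^k\varphi_b(n_i)\Big]. \tag{5}$$

We write $\preceq$ for stochastic order and $\chi_r$ for the norm of a standard Gaussian vector in $\mathbb R^r$. A standard complex Gaussian vector has density proportional to $e^{-\|g\|^2}$. For Hermitian $H$, $\det_+H$ is $\det H$ if $H$ is positive definite, and $0$ otherwise.

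### B. Main Theorem

*Theorem 1:* For every $k\ge2$ there are a constant $C_k$ and a sequence $e_k(n)=o(\sqrt n)$, with $e_2\equiv0$, such that the following holds for all integers $M,S_1,\dots,S_k\ge2$ and all $\delta\in(0,1)$.

(a) For every $N$ and every $T$,

$$\mathbb E\sigma_+\le a_++e_k(n),\qquad \mathbb E\sigma_-\ge a_--e_k(n)-1. \tag{6}$$

If $\Delta:=(1+\delta)\sqrt M-a_+-e_k(n)-1\ge0$, then (2) holds with probability at least

$$1-2e^{-\Delta^2/2}. \tag{7}$$

(b) For $T(x_1,\dots,x_k)=x_1\otimes\dots\otimes x_k$,

$$\mathbb E\sigma_+\ge a_+-C_k\sqrt{\log(M+n)},\qquad \mathbb E\sigma_-\le a_-+C_k\sqrt{\log(M+n)}. \tag{8}$$

(c) The equation $a_+(M_*,n_1,\dots,n_k)=(1+\delta)\sqrt{M_*}$ has a unique solution $M_*>0$. Fix $k,\delta$ and $\epsilon\in(0,1)$, and let $n\to\infty$. If $M\ge(1+\epsilon)M_*$, the probability of (2) tends to $1$, uniformly in $T$ and $N$. If $M\le(1-\epsilon)M_*$, it tends to $0$ for the tensor product.

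*Remark 1:* The proof gives

$$\sqrt M+\sqrt n\le a_+\le\sqrt M+\sum_{i\ge1}\sqrt{n_i}, \tag{9}$$

so $n\le\delta^2M_*\le kn$. As $M\to\infty$, $\varphi_b(M)-\sqrt M$ decreases to $-b/4$. For inputs of equal dimension, therefore,

$$\lim_{\delta\to0}\frac{\delta^2M_*}{n}=\inf_{s>0}\Big(\frac12+ks\Big)\ell(s).$$

This is about $1.61$ for $k=2$ and $1.92$ for $k=3$.

*Remark 2:* The image of a real multilinear map lies in the image of its complexification. Hence (a) holds for every real map on subspaces of dimensions $S_i$, with $n_i=2S_i$. This covers the cones of [1], without the RNMP. Conversely, for even $S_i\ge4$, the complex tensor product with dimensions $S_i/2$ is a real multilinear map with dimensions $S_i$. By homogeneity its threshold is $M_*/2$. The worst real case thus lies between $M_*/2$ and $M_*$.

*Proof:* The main step bounds a Gaussian supremum over $Z$ by counting polynomials. The count is invariant under linear maps, so it can be estimated in the geometry of the tensor product. The localization used here is related to partial density functions [8], and the estimate of the count adapts Berman's local proof [9] of Demailly's holomorphic Morse inequalities [10].

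We use two standard facts. First, $\sigma_\pm$ are $1$-Lipschitz in $G$, so each one-sided deviation from the mean by $t$ has probability at most $e^{-t^2/2}$. Second, let $Z$ be any symmetric subset of a real sphere and let $\omega=\sup_{z\in Z}\langle g,z\rangle$, with $g$ real standard Gaussian. The Slepian–Gordon inequalities [11] state that

$$\sigma_++\gamma\preceq\chi_M+\omega,\qquad \chi_M-\omega\preceq\sigma_-+\gamma, \tag{10}$$

where $\gamma\sim\mathcal N(0,1)$ and the summands are independent. Following Stojnic [7], we apply them to exponential moments.

**Step 1: The function $\varphi_b$.** For $r>0$ the minimizer in (3) solves $b^2s(1+s)=r$. Since $(s+\frac12)^{-1}\le\ell(s)\le(s(1+s))^{-1/2}$, at this minimizer

$$\partial_b(b\varphi_b)=bs,\qquad \partial_b\varphi_b=\tfrac s2\big(1-(1+s)\ell(s)\big)\le0,\qquad \frac{\partial\varphi_b}{\partial\sqrt r}=\sqrt{s(1+s)}\,\ell(s)\in[0,1].$$

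Together with $\varphi_b(0)=0$ and the lower bound on $\ell$, this gives

$$\sqrt r-b/4\le\varphi_b(r)\le\sqrt r. \tag{11}$$

Thus $a_\pm$ are $1$-Lipschitz in each $\sqrt{n_i}$. Also $a_-\ge0$, as $b\to\infty$ shows. Since $\varphi_b$ is concave in $r$, it is subadditive, and (9) follows from (11). Adding the brackets in (4) and (5) for the same $b$ gives

$$a_++a_-\ge2\sqrt M. \tag{12}$$

For $s_0,\dots,s_k>0$ put $x=s_0-\sum_{i\ge1}s_i$ and $y=n_0\ell(s_0)-\sum_{i\ge1}n_i\ell(s_i)$. Then

$$x,y>0\quad\Longrightarrow\quad xy\le a_-^2. \tag{13}$$

Indeed, choose $b$ so that $s_0$ is the minimizer for $\varphi_b(n_0)$. The bracket in (5) is then at least $(bx+y/b)/2\ge\sqrt{xy}$.

Finally, for integers $r\ge2$,

$$\log\mathbb Ee^{b\chi_r}\le b^2/2+b\varphi_b(r),\qquad \log\mathbb Ee^{-b\chi_r}\le-b\varphi_b(r-1). \tag{14}$$

The first bound follows from $2b\chi_r\le b^2(1+s)+\chi_r^2/(1+s)$. For the second, let $I_j=\int_0^\infty t^je^{-t^2/2-bt}dt$ and $v=I_r/I_{r-1}=-\partial_b\log\mathbb Ee^{-b\chi_r}$. Integration by parts gives $(r-1)I_{r-2}=I_r+bI_{r-1}$, and Cauchy–Schwarz gives $I_{r-1}/I_{r-2}\le v$. So $r-1\le v(v+b)$, which means $v\ge\partial_b(b\varphi_b(r-1))$. Now integrate from $b=0$.

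**Step 2: A tail bound independent of $T$.** Put $m_i=S_i-1$ and $m=\sum_{i=1}^km_i$. Let $K$ be a complex symmetric $m\times m$ matrix with zero diagonal blocks of sizes $m_1,\dots,m_k$, and independent standard complex Gaussian entries above these blocks. Let $w=\sup_{z\in Z}|\langle g,z\rangle|$ with $g$ standard complex Gaussian, so that $\omega$ has the law of $\sqrt2\,w$. We claim that for $\tau>0$

$$\mathbb P(w^2>\tau)\le\int_\tau^\infty\psi(u)\,du,\qquad \psi(u)=\frac{e^{-u}\,\mathbb E\det_+(uI-KK^*)}{m_1!\cdots m_k!}. \tag{15}$$

Let $V=\bigotimes_i\mathbb C^{S_i}$, $D=\dim V$ and $\xi(x)=x_1\otimes\dots\otimes x_k$. Write $T=\mathbf T\circ\xi$ with $\mathbf T$ linear. By separability we may replace $Z$ by a finite subset $\{z_1,\dots,z_J\}$. Replacing $T$ by $(T,\epsilon\xi)$ and letting $\epsilon\to0$, we may assume that $\mathbf T$ is injective, because the $J$ normalized Gaussian variables converge in law and the event in (15) is open. Identifying the range of $\mathbf T$ isometrically with $V$, we assume $\mathbf T\in GL(V)$.

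*From probabilities to dimensions.* Let $\mathcal P_{j,d}$ be the space of homogeneous holomorphic polynomials $p$ of degree $d$ on $V$ with

$$\partial_{\xi(x)}^{\,j+1}p=0\quad\text{for all }x. \tag{16}$$

Fix $\tau'>\tau$. For large $L$ put

$$q=\frac L{L+1},\qquad l=\lfloor\tau L\rfloor,\qquad B=\Big\{g:\max_{a\le J}|\langle g,z_a\rangle|^2\le\tau'(L+1)\Big\}.$$

A polynomial $p\in\mathcal P_{l,d}\circ\mathbf T^{-1}$ has degree at most $l$ along each $z_a$. Expand it in powers of $\langle g,z_a\rangle$, with coefficients depending on the component of $g$ orthogonal to $z_a$. Different powers are orthogonal on circles, so

$$\mathbb E\big[|p|^2\mathbf 1_{B^c}\big]\le J\,\mathbb P\big(\Gamma_{l+1}>\tau'(L+1)\big)\,\mathbb E|p|^2=o(1)\,\mathbb E|p|^2.$$

Here $\Gamma_{l+1}$ is a gamma variable of shape $l+1$, and $o(1)$ is uniform in $p$ and $d$ as $L\to\infty$.

Any orthonormal family of homogeneous polynomials of degree $d$ satisfies $\sum|p(g)|^2\le\|g\|^{2d}/d!$, since equality holds for a full basis. Sum over orthonormal bases of the spaces $\mathcal P_{l,d}\circ\mathbf T^{-1}$ with weights $q^d$. This yields

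$$(1-o(1))\sum_dq^d\dim\mathcal P_{l,d}\le\mathbb E\big[e^{q\|g\|^2}\mathbf 1_B\big]=(1-q)^{-D}\,\mathbb P(w^2\le\tau').$$

The corresponding sum for all homogeneous polynomials is $(1-q)^{-D}$. Hence

$$\mathbb P(w^2>\tau')\le\limsup_{L\to\infty}\,(1-q)^D\sum_dq^d\operatorname{codim}\mathcal P_{l,d}. \tag{17}$$

The right side no longer depends on $T$.

*Bounding the codimension.* For nonzero $x_i$, let $W_x=\sum_ix_1\otimes\dots\otimes\mathbb C^{S_i}\otimes\dots\otimes x_k$. This space has dimension $m+1$. Let $P_x$ be the orthogonal projection onto it. Let $\mathcal H_{j,d}$ consist of the polynomials $f(x,g)$ that are homogeneous of degree $j$ in each $x_i$, homogeneous of degree $d$ in $g\in V$, and invariant under translation of $g$ by $W_x$.

Differentiating (16) in $x$ shows that $p\mapsto\partial^{\,j}_{\xi(x)}p(g)$ maps $\mathcal P_{j,d}$ into $\mathcal H_{j,d-j}$. Its kernel is $\mathcal P_{j-1,d}$. Therefore

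$$\operatorname{codim}\mathcal P_{l,d}\le\sum_{l<j\le d}\dim\mathcal H_{j,d-j}. \tag{18}$$

Give $\mathcal H_j=\bigoplus_d\mathcal H_{j,d}$ the norm $\|f\|^2=\mathbb E|f(x,g)|^2$, with independent uniform unit vectors $x_i$. The summands are orthogonal. Let $o=(e_0,\dots,e_0)$ be the tuple of first basis vectors, and for $\nu\in W_o^\perp$ put

$$\beta_j(\nu)=e^{-\|\nu\|^2}\sup_{0\ne f\in\mathcal H_j}\frac{|f(o,\nu)|^2}{\|f\|^2}.$$

The supremum equals $\sum|f(o,\nu)|^2$, summed over an orthonormal basis. The group $\prod_iU(S_i)$ preserves each $\mathcal H_{j,d}$ and its norm, and acts transitively on $x$. So for $\nu$ standard Gaussian in $W_o^\perp$,

$$\sum_dq^d\dim\mathcal H_{j,d}=\mathbb E\big[e^{q\|\nu\|^2}\beta_j(\sqrt q\,\nu)\big]=(1-q)^{-(D-m-1)}\,\mathbb E\beta_j(\sqrt L\,\nu).$$

With (17) and (18) this gives

$$\mathbb P(w^2>\tau')\le\limsup_{L\to\infty}\frac1L\sum_{j>l}q^j\,\mathbb E\big[L^{-m}\beta_j(\sqrt L\,\nu)\big]. \tag{19}$$

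*The local estimate.* Apply the inequality $|p(\nu)|^2\le e^{\|\nu\|^2}\mathbb E|p|^2$ to $f(x,\cdot)$ on $W_x^\perp$, and average over $x$:

$$\|f\|^2\ge e^{-\|\nu\|^2}\,\mathbb E_x\big[|f(x,\nu)|^2e^{\|P_x\nu\|^2}\big]. \tag{20}$$

Dropping $\|P_x\nu\|^2$ and using the reproducing kernel in $x$ gives the uniform bound

$$\beta_j\le\prod_i\binom{j+m_i}{m_i}\le(j+m)^m. \tag{21}$$

For a sharper bound, use the chart $x_i=(e_0+v_i)/\sqrt{1+\|v_i\|^2}$ with $v_i\perp e_0$. The uniform measure on lines has density $\prod_im_i!\,\pi^{-m_i}(1+\|v_i\|^2)^{-m_i-1}$.

For $i\ne i'$ and $a,a'\ge1$, let $K_{(i,a),(i',a')}$ be the coordinate of $\nu$ with index $a$ in slot $i$, index $a'$ in slot $i'$, and index $0$ elsewhere. Set the diagonal blocks to zero. For Gaussian $\nu$ this is the matrix in (15).

The space $W_x$ is spanned by $\xi(o+v)$ and its $m$ partial derivatives, and this frame is orthonormal at $v=0$. Its inner products with $\nu$ are $(0,K\bar v)+\mathcal O(\|v\|^2)$. Thus

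$$\|P_x\nu\|^2=\|K\bar v\|^2+\mathcal O(\|v\|^3).$$

In (20) replace $\nu$ by $\sqrt L\nu$, put $v=y/\sqrt L$, and integrate only over $\|y\|\le R$. As $j/L\to u$, the weight multiplying $|f(o+y/\sqrt L,\sqrt L\nu)|^2$ is, uniformly on this ball,

$$(1+o(1))\,\frac{\prod_im_i!}{(\pi L)^m}\,e^{-u\|y\|^2+\|K\bar y\|^2}.$$

The exponential is invariant under $y\mapsto e^{\mathrm i\theta}y$. By the sub-mean value inequality, the integral against it does not increase when $f$ is replaced by its value at $y=0$. Letting $L\to\infty$ and then $R\to\infty$ gives

$$\limsup L^{-m}\beta_j(\sqrt L\,\nu)\le\frac{\det_+(uI-KK^*)}{\prod_im_i!}.$$

This includes the case $\|K\|^2\ge u$, where the Gaussian integral diverges.

Write the sum in (19) as an integral with $j=\lceil uL\rceil$. By (21) its integrand is at most $2^{-u}(u+1+m)^m$, so the reverse Fatou lemma applies. Letting $\tau'\downarrow\tau$ proves (15).

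**Step 3: Exponential moments.** We show that there is $\eta=\eta_k(n)=o(\sqrt n)$, with $\eta_2=0$, such that for all $T$ and $b>0$

$$\log\mathbb Ee^{b\omega}\le\frac{b^2}2+b\sum_{i\ge1}\varphi_b(n_i)+\eta\,(b+\sqrt n). \tag{22}$$

*The case $k=2$.* Let $S=S_1\le F=S_2$, and let $G_{\mathbb C}$ be a standard complex Gaussian $S\times F$ matrix. Its ordered squared singular values have the Laguerre density

$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^S\frac{\lambda_i^{F-S}e^{-\lambda_i}}{(S-i)!\,(F-i)!}.$$

Separating $\lambda_1=u$ shows that $\psi$ is the density of $\|G_{\mathbb C}\|^2$. Hence $\omega\preceq\sqrt2\|G_{\mathbb C}\|$.

We compare with a real Gaussian $2S\times2F$ matrix $G_{\mathbb R}$, as in [12]. The bidiagonal model [13] of $\sqrt2G_{\mathbb C}$ has independent entries $\chi_{2F-2i+2}$ on the diagonal and $\chi_{2S-2i}$ below it. The upper left $S\times S$ block of the model for $G_{\mathbb R}$ has the stochastically larger entries $\chi_{2F-i+1}$ and $\chi_{2S-i}$. The norm is monotone on nonnegative matrices, so $\omega\preceq\|G_{\mathbb R}\|$. Now (10) for a full sphere and (14) give (22) with $\eta=0$.

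*General $k$.* For $b>0$ let $s_i$ solve $b^2s_i(1+s_i)=m_i$, and put $A=1+\sum_{i\ge1}s_i$ and

$$\Lambda(b)=b^2+2b\sum_i\varphi_b(m_i)=b^2A+\sum_im_i\ell(s_i).$$

Then $\Lambda(0+)=0$ and $\Lambda'=2t$, where

$$t(b)=bA=b+\sum_i\Big(\sqrt{m_i+b^2/4}-b/2\Big)$$

is strictly convex. With $t_0=\inf_bt(b)$ and $t_1=\inf_b\Lambda(b)/(2b)$, we have $\sqrt m\le t_0\le t_1\le\sqrt{km}$.

For $u>t_0^2$ let $b(u)$ be the largest root of $t(b)=\sqrt u$. It is the only root with $t'\ge0$, and it is real analytic in $u$. Put $\Theta(u)=\Lambda(b(u))-2b(u)\sqrt u$. For $u>t_1^2$ the function $\Lambda(b)-2b\sqrt u$ takes negative values, so it has an interior minimum, and

$$\Theta(u)=\min_{b>0}\big[\Lambda(b)-2b\sqrt u\,\big]. \tag{23}$$

All terms in Wick's formula for $\mathbb E\operatorname{tr}(KK^*)^p$ are nonnegative. Keeping the planar ones gives $\mathbb E\operatorname{tr}(KK^*)^p\ge\mu_p$. Here $\mu_p$ is the total weight of rooted plane trees with $p$ edges, properly colored by $\{1,\dots,k\}$, where each vertex of color $i$ contributes a factor $m_i$.

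Let $m_ig_i$ be the generating function, in the variable $1/u$, of the trees with root color $i$. Splitting at the root gives

$$g_i=\Big(1-\sum_{j\ne i}m_jg_j/u\Big)^{-1}.$$

At $b=b(u)$ this system is solved by $g_i=A/(1+s_i)$, for which $m_ig_i/u=s_i/A$. For large $u$ it is the unique solution near $(1,\dots,1)$. Hence

$$\sum_{p\ge1}\mu_pu^{-p}=u-u/A-m=u-b(u)\sqrt u-m. \tag{24}$$

By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So (24) holds for all $u>t_0^2$. In particular $\mu_p\le t_0^{2p+2}$. Moreover,

$$\Theta(u)=-u+\sum_im_i\log\frac{eu}{m_i}-\sum_{p\ge1}\frac{\mu_p}{pu^p}. \tag{25}$$

Indeed, both sides have derivative $-b(u)/\sqrt u$. Their difference vanishes as $u\to\infty$, because $\Theta=\sum_im_i\ell(s_i)-u/A$, $s_i\sim m_i/u$ and $u/A=u-m+o(1)$.

Fix $\epsilon>0$ and let $u\ge u_1:=(1+\epsilon)^2t_1^2$. Choose $P=P(k,\epsilon)$ with $k\sum_{p>P}(1+\epsilon)^{-2p}\le\epsilon$. The terms $p>P$ in (25) then sum to at most $\epsilon m$. The function

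$$Q(K)=\sum_{p\le P}\frac{\operatorname{tr}(KK^*)^p}{pu^p}$$

is convex, and $\det_+(uI-KK^*)\le u^me^{-Q(K)}$.

A convex function of real standard Gaussian variables satisfies (cf. [14])

$$\log\mathbb Ee^{-Q}\le-\mathbb EQ+\tfrac12\mathbb E\|\nabla Q\|^2.$$

To see this, let $\pi$ be the Gaussian measure tilted by $e^{-Q}$, and let $H$ be its relative entropy. The left side is $-\mathbb E_\pi Q-H$. Talagrand's inequality [15] bounds the quadratic Wasserstein distance from $\pi$ to the Gaussian measure by $\sqrt{2H}$. Convexity therefore gives $\mathbb E_\pi Q\ge\mathbb EQ-(2H\,\mathbb E\|\nabla Q\|^2)^{1/2}$, and the bound follows.

Since $u\ge m$, we have $\|\nabla Q\|\le2\sum_{p\le P}(\|K\|/\sqrt m)^{2p-1}$. Each moment of $\|K\|/\sqrt m$ is bounded uniformly in the dimensions, by the usual net argument. Using $m_i!\ge(m_i/e)^{m_i}$, (25) and (23), we get $C=C(k,\epsilon)$ such that for all $u\ge u_1$ and $b>0$,

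$$\log\psi(u)\le\Theta(u)+\epsilon m+C\le\Lambda(b+1)-2(b+1)\sqrt u+\epsilon m+C.$$

By (15) and integration by parts,

$$\mathbb Ee^{2bw}\le e^{2b\sqrt{u_1}}+\int_{u_1}^\infty e^{2b\sqrt u}\psi(u)\,du
\le e^{\Lambda(b)+2\epsilon b\sqrt{km}}+e^{\Lambda(b+1)+\epsilon m+C}.$$

Furthermore, $\Lambda(b+1)-\Lambda(b)\le2(b+1+\sqrt{km})$, and homogeneity gives

$$\Lambda(b/\sqrt2)=b^2/2+b\sum_i\varphi_b(2m_i).$$

As $2m_i\le n_i$, (22) holds with $\eta=\epsilon\sqrt{kn}+C'(k,\epsilon)$. The infimum over $\epsilon$ is $o(\sqrt n)$.

**Step 4: Proof of (a).** Combining (10), (14), (22) and Jensen's inequality, we obtain for every $b>0$

$$\mathbb E\sigma_+\le\frac b2+\sum_{i\ge0}\varphi_b(n_i)+\eta\Big(1+\frac{\sqrt n}b\Big),$$

$$\mathbb E\sigma_-\ge\varphi_b(M-1)-\sum_{i\ge1}\varphi_b(n_i)-\eta\Big(1+\frac{\sqrt n}b\Big).$$

By (11) and the monotonicity of $\varphi_b$ in $b$, restricting (4) and (5) to $b\ge b_0$ changes them by at most $b_0/2$. Take $b_0=(\eta\sqrt n)^{1/2}$. Since $\varphi_b(M-1)\ge\varphi_b(M)-1$, this proves (6) with $e_k(n)=\eta+2b_0$. Then (7) follows from (12) and concentration.

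**Step 5: Proof of (b).** We plant an approximate critical point and bound a second moment. This is a smoothed form, without Hessian determinants, of Subag's argument for spherical spin glasses [16].

Put $r_0=M-2$ and $r_i=n_i-4$. Let $t=a_+(r_0,\dots,r_k)$, or, if $M\ge n$, let $t$ be either this number or $a_-(r_0,\dots,r_k)$. Put $\kappa=1-1/(M+n)$. Regard $G$ as a standard Gaussian vector in the real Euclidean space $\mathbb R^M\otimes_{\mathbb R}V$.

Take independent uniform unit vectors $x_0\in\mathbb R^M$ and $x_i\in\mathbb C^{S_i}$. Put $z=x_1\otimes\dots\otimes x_k$ and $\zeta=x_0\otimes z$. Write $\zeta_i[y]$ for $\zeta$ with its $i$th factor replaced by $y$, and set

$$U=\mathbb R\zeta\oplus U_0\oplus\dots\oplus U_k,\qquad U_i=\{\zeta_i[y]:y\perp x_i\}.$$

For $i\ge1$ the condition $y\perp x_i$ refers to the complex inner product. Let $\Pi$ be the orthogonal projection onto $U$.

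In the planted law, $\Pi G\sim\mathcal N(\sqrt\kappa\,t\zeta,(1-\kappa)I_U)$, and the component in $U^\perp$ is independent and standard. Let $R_x(G)$ be its density with respect to the standard law. By Bayes' formula,

$$R_x(G)=\frac{p_{Y|G}(t\zeta)}{p_Y(t\zeta)},\qquad Y=\sqrt\kappa\,\Pi G+\sqrt{1-\kappa}\,g_U,$$

where $g_U$ is an independent standard Gaussian vector in $U$.

Use primes for an independent copy of $(x_0,\dots,x_k,g_U)$, with the same $G$. Given $Y'=t\zeta'$, the vector $Y$ has mean $\kappa t\Pi\zeta'$ and covariance $\Sigma=I_U-\kappa^2\Pi\Pi'\Pi$. Hence, with $\mu=\zeta-\kappa\Pi\zeta'$,

$$\mathbb E_G[R_xR_{x'}]=(\det\Sigma)^{-1/2}\exp\Big(\frac{t^2}2\big(1-\langle\mu,\Sigma^{-1}\mu\rangle\big)\Big). \tag{26}$$

From now on indices run over $0,\dots,k$. Put $\rho_i=|\langle x_i,x_i'\rangle|$, $c_0=|\operatorname{Re}\langle z,z'\rangle|$, and $c_i=\prod_{j\ne i}\rho_j$ for $i\ge1$. Outside a null set we can define $s_i\in(-\infty,-1)\cup(0,\infty)$ by

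$$1+\frac1{s_i}=\frac{1-\kappa^2c_i^2}{1-\rho_i^2}.$$

Set $A=1+\sum_is_i$, and keep the notation $\ell(s_i)=\log(1+1/s_i)$.

If $y\perp x_i'$, then $\Pi'\zeta_i[y]$ equals $\zeta_i'[\lambda y]\in U_i'$ for a scalar $\lambda$ with $|\lambda|=c_i$. Taking $y\perp x_i,x_i'$ and projecting back gives an $r_i$-dimensional real eigenspace of $\Sigma$ with eigenvalue $1-\kappa^2c_i^2$. The remaining $2k+2$ eigenvalues are at least $1-\kappa$. Thus

$$(\det\Sigma)^{-1/2}\le(M+n)^{k+1}\prod_i(1-\rho_i^2)^{-r_i/2}e^{-r_i\ell(s_i)/2}. \tag{27}$$

Let $y_i$ be the projection of $x_i$ onto $(x_i')^\perp$, divided by $1-\rho_i^2$. Then $\langle y_i,x_i\rangle=1$ and $\|y_i\|^2=(1-\rho_i^2)^{-1}$. The vectors $v_i=\zeta_i[y_i]$ lie in $U$, are linearly independent, and satisfy

$$\langle\mu,v_i\rangle=1,\qquad\langle v_i,\Sigma v_j\rangle=1+\mathbf 1_{\{i=j\}}/s_i.$$

This Gram matrix is positive definite, so at most one $s_i$ is negative. Its determinant is $A/\prod_is_i$, so $A\ne0$, and $A<0$ exactly when one $s_i$ is negative. With $v=A^{-1}\sum_is_iv_i$,

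$$1-\langle\mu,\Sigma^{-1}\mu\rangle\le1-2\langle\mu,v\rangle+\langle v,\Sigma v\rangle=1/A. \tag{28}$$

We claim that

$$t^2/A\le\sum_ir_i\ell(s_i). \tag{29}$$

If all $s_i$ are positive, this follows from (4), because $a_-(r)\le\sqrt{r_0}\le a_+(r)$. If $s_j<0$, put $s=-1-s_j>0$. Then $\ell(s_j)=-\ell(s)$, and (29) becomes

$$\Big(s-\sum_{i\ne j}s_i\Big)\Big(r_j\ell(s)-\sum_{i\ne j}r_i\ell(s_i)\Big)\le t^2,$$

where the first factor is $-A>0$. There are three cases.

- If $t=a_+(r)$, the product is at most $r_js\ell(s)\le r_j\le t^2$.
- If $t=a_-(r)$ and $j=0$, apply (13).
- If $t=a_-(r)$ and $j\ge1$, the second factor is nonpositive, since $s>s_0$ and $r_j\le r_0$.

This proves (29).

The variable $\rho_i^2$ has law $\mathrm{Beta}(1,S_i-1)$ for $i\ge1$, so $\mathbb E(1-\rho_i^2)^{-r_i/2}=S_i-1$. For $i=0$ this expectation is $\sqrt\pi\,\Gamma(\frac M2)/\Gamma(\frac{M-1}2)\le M$. By (26)–(29), the mixture $R=\mathbb E_xR_x$ satisfies

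$$\mathbb ER^2\le(M+n)^{2k+2}.$$

Under the planted law, $Gz\sim\mathcal N(\sqrt\kappa\,tx_0,(1-\kappa)I_M)$. Since $t(1-\sqrt\kappa)\le1$ and $M(1-\kappa)\le1$, the event

$$\mathcal E=\{\sigma_+\ge t-3,\ \sigma_-\le t+3\}$$

has planted probability at least $3/4$. By Cauchy–Schwarz, its probability under the standard law is at least $\frac9{16}(M+n)^{-2k-2}$. Concentration now forces

$$\mathbb E\sigma_+\ge t-C_k\sqrt{\log(M+n)},\qquad\mathbb E\sigma_-\le t+C_k\sqrt{\log(M+n)}.$$

Replacing each $r_i$ by $n_i$ changes $a_\pm$ by at most $2k+2$. This proves (8), except for its second inequality when $M<n$. In that case, add rows until $M=n$. This can only increase $\sigma_-$, and at $M=n$ we have $a_-=0$ by subadditivity.

**Step 6: Proof of (c).** Put $h(\lambda)=a_+(1,\lambda n_1,\dots,\lambda n_k)^2$, so that $a_+^2=Mh(1/M)$. By (4), $h$ is concave. By (9), $h(0+)=1$ and $h(\lambda)\ge\lambda n$. All slopes of $h$ are therefore at least $n$, and $M_*$ exists and is unique. Recall that $n\le\delta^2M_*\le kn$.

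If $M\ge(1+\epsilon)M_*$, then $(1+\delta)^2-a_+^2/M\ge\epsilon\delta^2/(2k)$. Hence

$$(1+\delta)\sqrt M-a_+\ge\frac{\epsilon\delta\sqrt n}{8k},$$

and (7) tends to $1$.

If $M\le(1-\epsilon)M_*$, then $a_+^2-(1+\delta)^2M\ge\epsilon n$ and $a_+\le2\sqrt{M_*}$. Hence

$$a_+-(1+\delta)\sqrt M\ge\frac{\epsilon\delta\sqrt n}{4\sqrt k}.$$

By (8) and concentration, the upper inequality in (2) fails for the tensor product with probability tending to $1$. ∎

## III. APPLICATIONS

For a real or complex bilinear map with input dimensions $S,F\ge2$, (7) and (9) bound the failure probability of (2) by

$$2\exp\Big(-\tfrac12\big(\delta\sqrt M-\sqrt{2S}-\sqrt{2F}-1\big)_+^2\Big). \tag{30}$$

Even this simplified bound needs at most about $4(S+F)/\delta^2$ measurements. For comparison, the estimate [1, (36)] for norm multiplicative maps requires $M>16(S+F)\delta^{-2}\log(36/\delta)$.

*a) Sparse Circular Convolutions:* The conjecture [1, (37)] concerns $X\circledast Y$ for canonical subspaces of dimensions $S$ and $F$. It asks for the squared form of (2), with failure probability at most $2(d/\delta)^{S+F}e^{-(3\delta^2-\delta^3)M/48}$ for an absolute constant $d$.

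The squared form follows from (2) with $(\sqrt2-1)\delta$ in place of $\delta$. In (30), use $(x-y)_+^2\ge\frac34x^2-3y^2$ for $x,y\ge0$, together with $\sqrt{2S}+\sqrt{2F}+1\le\frac52\sqrt{S+F}$. Since $\frac38(\sqrt2-1)^2>\frac1{16}$, the failure probability is at most

$$2e^{10(S+F)}e^{-\delta^2M/16}.$$

This proves the conjecture for every bilinear map, and without the factor $\delta^{-(S+F)}$.

*b) Unknown Supports and Unknown Channels:* Let $T$ be bilinear on $\mathbb R^N\times\mathbb R^N$. For fixed supports, $T(\mathbf s,\mathbf h)-T(\mathbf s',\mathbf h')$ is bilinear in the pairs $(\mathbf s,\mathbf s')$ and $(\mathbf h,\mathbf h')$, which have dimensions $2S$ and $2F$. By (30) and a union bound, $\Phi$ preserves all distances between outputs of $(S,F)$-sparse inputs up to $1\pm\delta$, with probability at least $1-p$, once

$$\delta\sqrt M\ge2\sqrt S+2\sqrt F+1+\sqrt{4\log\Big[\tbinom NS\tbinom NF\Big]+2\log\tfrac2p}.$$

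*c) Cascades and Tensor Products:* Convolve $k$ complex sequences with supports $I_1,\dots,I_k\subset\mathbb Z_N$. If all sums $i_1+\dots+i_k$ are distinct, the map is isometric to the tensor product, and the threshold $M_*$ is attained. These separated supports have $\alpha=\beta=1$, the most favorable case for the bound in [1]. Theorem 1 shows that they are asymptotically the hardest to sample.

## IV. CONCLUSIONS

Neither the conditioning of a multilinear coupling nor the ambient dimension enters its worst-case Gaussian sampling rate. For complex couplings with a fixed number of inputs, this rate is $M_*$, and the tensor product is asymptotically extremal for both restricted singular values.

Two questions remain open. For real couplings, the exact threshold within $[M_*/2,M_*]$ is unknown. For $k\ge3$, the proof leaves an error term $e_k(n)=o(\sqrt n)$. Does (6) hold with $e_k\equiv0$, as it does for bilinear maps?
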